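# How Many Dichotomizations Does Partial Sufficient Dimension Reduction Need?

Claude

*Autonomous unpublished manuscript*

Partial discretization-expectation estimation dichotomizes continuous secondary predictors $\mathbf W$ at a number of thresholds proportional to the sample size $n$. In this article, we determine how many thresholds any method needs to estimate the partial central subspace at the root-$n$ rate, in the minimax sense. We work in fixed dimensions, under linearity and coverage conditions of the kind used in partial sliced inverse regression. The vector $\mathbf W\in[0,1]^q$ may depend on the primary predictors, and its density and certain conditional moments have known Hölder smoothness $s$. Let $\sigma=\min(2s,s+1)$. If all units share the thresholds and $s\ge q/4$, the necessary and sufficient number is of order $n^{1/(2\sigma)}$ for nonrandom thresholds. It is of order $n^{\max\{1/(2\sigma+1),\,(q-2s)/(2sq)\}}$ for random thresholds drawn independently of the data. If the thresholds may differ between units, the number per unit is one when $s>q$, two when $q/2<s<q$, and of order $n^{(q-2s)/(2sq)}$ when $q/4<s<q/2$. No number suffices when $s<q/4$. For unit-specific thresholds we also obtain the minimax rate for every budget, up to a logarithmic factor when $s\in\{q/4,q/2,q\}$.

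KEY WORDS: Dichotomization; Minimax rate; Partial central subspace; Randomized design; Residual confounding.

## 1. INTRODUCTION

Partial dimension reduction compresses one group of predictors while controlling for another. Let $Y$ be a response, $\mathbf X\in\mathbb R^p$ the primary predictors, and $\mathbf W\in\mathbb R^q$ the secondary predictors. The partial central subspace $\mathcal S^{(W)}_{Y|\mathbf X}$ of Chiaromonte, Cook, and Li (2002) is the smallest subspace $\mathcal S$ such that

$$Y\perp\!\!\!\perp \mathbf X\mid (P_{\mathcal S}\mathbf X,\mathbf W),\tag{1.1}$$

where $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$.

For continuous $\mathbf W$, Feng, Wen, Yu, and Zhu (2013) proposed partial discretization-expectation estimation (PDEE). It uses $\mathbf W$ only through the dichotomizations

$$\mathbf W(\mathbf t)=(I\{W_1\le t_1\},\ldots,I\{W_q\le t_q\})^T$$

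at $l_n$ threshold vectors, and averages the resulting kernel matrices. Their Proposition 2 takes $l_n$ of order $n$ to estimate the expected kernel at the root-$n$ rate. This suggests a question about the dichotomized data themselves: *how small can $l_n$ be before root-$n$ estimation of $\mathcal S^{(W)}_{Y|\mathbf X}$ becomes impossible for every method?* The answer also tells us how many bracketing questions are needed to control for a variable, such as income, that is not recorded exactly.

The difficulty comes from dependence between $\mathbf X$ and $\mathbf W$. Suppose that $W$ is uniform on $[0,1]$, $Y=W+\epsilon$, and $X=W+\epsilon'$, with independent normal errors. The partial central subspace is $\{0\}$, yet $\operatorname{cov}(X,Y\mid W\le t)=\operatorname{var}(W\mid W\le t)>0$. Thus the inclusion $\mathcal S^{(W(t))}_{Y|X}\subseteq\mathcal S^{(W)}_{Y|X}$ in Proposition 1 of Feng et al. (2013) can fail, and we need an estimator that removes the confounding left inside the cells. Li, Tan, Wen, and Yu (2019) reported that existing methods perform poorly under such dependence. Their remedy, kernel smoothing, uses the exact values of $\mathbf W$.

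Table 1 gives our answer for a class defined by linearity, coverage, and Hölder smoothness $s$. For example, with one secondary predictor and $s=2$, a fixed grid needs order $n^{1/6}$ thresholds and a random grid needs order $n^{1/7}$. A single threshold per unit suffices if it may vary between units.

Table 1. Order of the least number of dichotomizations per unit giving the root-$n$ rate under conditions (a)–(c) of Section 2.1, with $\sigma=\min(2s,s+1)$

| Thresholds | Smoothness | Number |
|---|---|---|
| Common, nonrandom | $s\ge q/4$ | $n^{1/(2\sigma)}$ |
| Common, random | $s\ge q/4$ | $n^{1/(2\sigma+1)}+n^{(q-2s)/(2sq)}$ |
| Individual | $s>q$ | exactly 1 |
| Individual | $q/2<s<q$ | exactly 2 |
| Individual | $q/4<s<q/2$ | $n^{(q-2s)/(2sq)}$ |
| Any | $s<q/4$ | no number suffices |

Several lines of work are related. The bias due to grouping a covariate was studied by Cochran (1968), and Ou and Nabi (2026) analyzed and reduced coarsening bias in causal functionals. The boundary $s=q/4$ is familiar from quadratic functionals and expected conditional covariances with complete data (Bickel and Ritov 1988; Robins et al. 2009). Lau and Scarlett (2026) quantified the cost of restricting the shape of one-bit queries in mean estimation.

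Two results are closest to our treatment of individual thresholds. Butucea, Rohde, and Steinberger (2023) found the boundary $s=1/2$ for a univariate quadratic functional under interactive local privacy. Acharya et al. (2022) showed that sequential uniformity testing with $K$-valued messages has a sample complexity proportional to $K^{-1/2}$. The same exponents appear in our Proposition 2, whose proof adapts the information argument of the latter article. These works allow general messages that can vary between units. They do not capture the cost of sharing thresholds, which produces the exponents involving $\sigma$, or the gap between one threshold and two.

Section 2 sets out the model and treats common thresholds. Section 3 treats individual thresholds, and Section 4 applies the upper bounds to the partially linear multi-index model. Section 5 lists what remains open. Proofs are collected in the Appendix.

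## 2. ESTIMATION WITH COMMON THRESHOLDS

### 2.1 Theoretical Development

Let $(\mathbf X_i,Y_i,\mathbf W_i)$, $i\le n$, be independent copies of $(\mathbf X,Y,\mathbf W)$, where $\mathbf W$ has an unknown density $f$ on $[0,1]^q$. The structural dimension $d$ is known, with $1\le d<p$. Fix response cut points $y_1<\cdots<y_H$ with $H\ge d$. Also fix a finite set $\Omega\subset C^\infty([0,1]^q)$ containing the constant 1. Nonconstant weights in $\Omega$ allow for effects of $\mathbf X$ that change sign with $\mathbf W$. Define

$$\Sigma=\int f^2(w)\operatorname{cov}(\mathbf X\mid \mathbf W=w)\,dw,$$

and let $\Lambda$ be the matrix with columns

$$\int\omega(w)f^2(w)\operatorname{cov}(\mathbf X,I\{Y>y_h\}\mid \mathbf W=w)\,dw,\qquad h\le H,\ \omega\in\Omega .$$

Weighting by the density removes denominators, as in Powell, Stock, and Stoker (1989).

For a random variable $U$, write $f_U(w)=f(w)E(U\mid\mathbf W=w)$. Let $C^s$ be the Hölder space on the cube: derivatives up to order $\lceil s\rceil-1$ are bounded, and those of that order are Hölder with exponent $s-\lceil s\rceil+1$. Let $\mathcal P$ be the class of laws satisfying the following conditions.

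(a) $\mathcal S^{(W)}_{Y|\mathbf X}$ exists and has a $p\times d$ basis $\boldsymbol\beta$. For some constant matrix $A$,
$$E(\mathbf X\mid\boldsymbol\beta^T\mathbf X,\mathbf W)=E(\mathbf X\mid\mathbf W)+A\boldsymbol\beta^T\{\mathbf X-E(\mathbf X\mid\mathbf W)\}.$$

(b) The smallest eigenvalue of $\Sigma$ and the $d$th singular value of $\Lambda$ are at least $1/L$.

(c) $\|f_U\|_{C^s}\le L$ whenever $U$ is one of $1$, $X_a$, $X_aX_b$, $I\{Y>y_h\}$, or $X_aI\{Y>y_h\}$. Also, $f(w)E(1+\|\mathbf X\|^4\mid\mathbf W=w)\le L$.

Condition (a) follows from the linearity and common covariance conditions of partial sliced inverse regression, and (b) is a coverage condition. The constant $L$ is fixed and sufficiently large; its size matters only for the lower bounds. The symbols $\lesssim$ and $\asymp$ refer to large $n$, with constants depending only on the quantities that define $\mathcal P$.

*Proposition 1.* For every law in $\mathcal P$, $\operatorname{Span}(\Sigma^{-1}\Lambda)=\mathcal S^{(W)}_{Y|\mathbf X}$.

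With budget $l$, the record of unit $i$ consists of $\mathbf X_i$, $Y_i$, thresholds $\mathbf t_{i1},\ldots,\mathbf t_{il}$, and $\mathbf W_i(\mathbf t_{i1}),\ldots,\mathbf W_i(\mathbf t_{il})$. We distinguish three kinds of design.

- A *fixed* design uses the same nonrandom thresholds for all units.
- A *random* design uses the same thresholds for all units, drawn from any joint distribution independently of the data.
- An *individual* design chooses the thresholds of unit $i$ as any measurable function of $(\mathbf X_i,Y_i)$, the earlier records, and external randomization.

Define

$$R_n(l)=\inf\ \sup_{\mathcal P}E\big\|P_{\hat{\mathcal S}}-P_{\mathcal S^{(W)}_{Y|\mathbf X}}\big\|_F ,$$

where the infimum is over all estimators and all designs of a given kind. With superscripts for the kind, $R_n^{\rm ind}\le R_n^{\rm ran}\le R_n^{\rm fix}$.

Our first lower bound uses only the fact that $l$ thresholds create at most $(l+1)^q$ cells.

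*Proposition 2.* Suppose that each unit reports $(\mathbf X_i,Y_i)$ and the cell containing $\mathbf W_i$ in a measurable partition with at most $K$ cells, chosen as in an individual design. Uniformly in $K$, the maximal risk over $\mathcal P$ of every estimator is at least a constant times

$$n^{-1/2}+n^{-4s/(4s+q)}+(n\sqrt K)^{-2s/(2s+q)}.$$

Sharing the thresholds imposes a further cost, which persists for arbitrarily large $s$.

*Theorem 1.* Let $s\ge q/4$, and put

$$\sigma=\min(2s,s+1),\qquad \gamma=\max\Big\{\frac1{2\sigma+1},\frac{q-2s}{2sq}\Big\}.$$

Over $\mathcal P$, for every sequence of budgets $l_n\ge1$:

(i) $R_n^{\rm fix}(l_n)=O(n^{-1/2})$ if and only if $\liminf l_n/n^{1/(2\sigma)}>0$;

(ii) $R_n^{\rm ran}(l_n)=O(n^{-1/2})$ if and only if $\liminf l_n/n^{\gamma}>0$.

The exponent $\sigma$ measures the confounding that a cell of width $h$ can hide. The means of $\mathbf X$ and $Y$ can both oscillate inside the cell, giving a covariance of order $h^{2s}$. Alternatively, one can oscillate while the other has a linear trend, giving order $h^{s+1}$. Randomization gains half an order, as it does in numerical integration (Bakhvalov 1959).

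### 2.2 A Discussion on Implementation

We take $\hat{\mathcal S}$ to be the span of the $d$ leading left singular vectors of $\hat\Sigma^{-1}\hat\Lambda$, with an arbitrary choice if $\hat\Sigma$ is singular. Since $f^2\operatorname{cov}(U,V\mid\mathbf W=\cdot)=f_1f_{UV}-f_Uf_V$, each entry of $\Sigma$ and $\Lambda$ is a difference of two quantities

$$B=\int\omega f_Uf_V,$$

with $U$ and $V$ from the list in (c). The designs below do not depend on $(\omega,U,V)$.

We use the tensor product wavelets of Cohen, Daubechies, and Vial (1993) on the cube, chosen to be continuously differentiable with at least $\lceil s\rceil$ vanishing moments. At each level $j\ge j_*$, each *position* $i\in\{1,\ldots,2^j\}^q$ carries one scaling function and $2^q-1$ wavelets. For a fixed integer $C_*$, these are supported in the box

$$\prod_{r=1}^qI_{j,i_r},\qquad I_{j,i}=[(i-C_*)2^{-j},(i+C_*)2^{-j}]\cap[0,1].$$

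The scaling functions of any level and the wavelets of that and all higher levels form an orthonormal basis $\{\psi_\lambda\}$. As in projection estimation of quadratic functionals (Laurent 1996), we write

$$B=\sum_\lambda u_\lambda v_\lambda,\qquad u_\lambda=E\{U\omega(\mathbf W)\psi_\lambda(\mathbf W)\},\quad v_\lambda=E\{V\psi_\lambda(\mathbf W)\}.$$

*Step functions.* Divide $[0,1]$ into $k$ equal intervals. In each interval $I=(a,b]$, choose a point $T$ and set

$$\Pi^0g(w)=g(b)-k^{-1}g'(T)I\{w\le T\},\qquad w\in I.$$

Add a correction that is constant on each of $\lceil s\rceil$ equal pieces of $I$, so that the result $\Pi g$ has the same integrals as $g$ against polynomials of degree less than $\lceil s\rceil$ on $I$. The correction exists and is unique, because a nonzero polynomial of such a degree cannot integrate to zero on all the pieces.

Applying this operation in each coordinate defines a linear operator $\Pi_k$ on the cube. In a fixed design the points $T$ are midpoints. In a random design they are independent and uniform. Because $\mathbf W(\mathbf t)$ reports each coordinate separately, $O(k)$ dichotomizations determine $\Pi_kg(\mathbf W)$ for all $g$.

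*Windows.* Let $m\le2^j$ be a power of two. On each axis, divide the $2^j$ positions into $m$ equal blocks, and choose one position from each block, uniformly and independently. The product of the chosen sets is a *window of side $m$*. Define

$$\hat B=(2^j/m)^q\sum_{\lambda\text{ in the window}}\hat u_\lambda\hat v_\lambda. \tag{2.1}$$

Here $\hat u_\lambda$ averages $U\,\Pi_k(\omega\psi_\lambda)(\mathbf W)$ over $N=\lfloor n/2\rfloor$ units. Likewise, $\hat v_\lambda$ averages $V\,\Pi_k'\psi_\lambda(\mathbf W)$ over $N$ other units, with $\Pi'_k$ an independent copy of $\Pi_k$. When $k=2^j$, only $O(m)$ thresholds are needed to compute (2.1).

*The two designs.* Write $\langle x\rangle$ for the least of $1,2,4,\ldots$ that is at least $x$. Put $2^J=\langle n^{1/(4s)}\rangle$ and $s_1=\min(s,1)$.

The fixed design applies (2.1) to all scaling functions of level $J$, with $k=\langle n^{1/(2\sigma)}\rangle$.

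The random design applies (2.1) to all scaling functions of level $j_0$, where $2^{j_0}=\langle n^{1/(4s+1)}\rangle$, with $k=\langle n^{1/(2\sigma+1)}\rangle$. For each $j_0\le j<J$, it adds (2.1) for the wavelets of level $j$, with $k=2^j$ and a window of side

$$m_j=\min\Big\{2^j,\ \big\langle n^\gamma(2^{-s_1(j-j_0)}+2^{-s_1(J-j)})\big\rangle\Big\}. \tag{2.2}$$

It thus inspects a random sample of cells closely to learn how much confounding the others hide. The division of effort among levels follows the multilevel Monte Carlo principle (Heinrich 1998; Giles 2008).

## 3. ESTIMATION WITH INDIVIDUAL THRESHOLDS

When thresholds may vary between units, we can determine the rate for every budget.

*Theorem 2.* Over $\mathcal P$, the following hold.

(i) If $s\ne q$, then
$$R_n^{\rm ind}(1)\asymp n^{-1/2}+n^{-s/(s+q)}.$$

(ii) If $s\notin\{q/4,q/2\}$, then, uniformly in $l\ge2$,
$$R_n^{\rm ind}(l)\asymp n^{-1/2}+n^{-4s/(4s+q)}+(nl^{q/2})^{-2s/(2s+q)}.$$

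At the excluded values of $s$, the lower bounds remain valid and the upper bounds hold with an additional factor $\log n$. The upper bounds are attained by thresholds drawn before any data are seen.

This gives the rows of Table 1 for individual thresholds. Together with Proposition 2, it shows that $l\ge2$ dichotomizations achieve the same rate as arbitrary partitions with $(l+1)^q$ cells, apart from the excluded values. A single dichotomization is weaker because it cannot isolate a small region in the interior of the cube.

To construct the estimator, consider a box $\prod_r[a_r,b_r]$. Independently for each $r$, let $T_r=b_r$ with probability $1/2$, and otherwise let $T_r$ be uniform on $[a_r,b_r]$. Let $\alpha\in\{0,1\}^q$ mark the uniform coordinates, and put

$$c_g(\mathbf T)=2^q\prod_r(a_r-b_r)^{\alpha_r}\,\partial^\alpha g(\mathbf T).$$

For $g$ supported in the box, we replace $\Pi_kg$ by

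$$\tilde g(w)=\begin{cases}c_g(\mathbf T)\,I\{w\le\mathbf T\},&l=1,\\ c_g(\mathbf T)\,I\{\mathbf a<w\le\mathbf T\},&l\ge2.\end{cases}\tag{3.1}$$

This is a randomized form of multivariate integration by parts (Zaremba 1968).

Units are divided into groups. A group assigned to level $j$ has $2N_j$ members who share one window of side $m_j$. Each member receives its own independent points $T_r$, one for each selected interval on each axis. The group computes (2.1) from its two halves, using (3.1). The scaling functions are included in level $j_*$.

For $l=1$, take $m_j=1$. For $l\ge2$, take $m_j$ to be the largest power of two not exceeding $\min(2^j,l/2)$. Either choice respects the budget. We average the group estimates within levels and sum over levels. The group sizes and numbers are specified in the proof.

## 4. PARTIALLY LINEAR MULTI-INDEX MODEL

The principal application in Feng et al. (2013) is the model

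$$Y=\boldsymbol\theta^T\mathbf W+g(\boldsymbol\beta^T\mathbf X)+\epsilon. \tag{4.1}$$

With normal errors and conditionally normal predictors, our conditions require no smoothness of the link.

*Proposition 3.* In (4.1), let $g$ be measurable, let $\boldsymbol\beta$ have rank $d$, and let $\epsilon$ be nondegenerate normal and independent of $(\mathbf X,\mathbf W)$. Suppose that $\mathbf X\mid\mathbf W$ is normal with constant nonsingular covariance, that $f$ and $E(\mathbf X\mid\mathbf W=\cdot)$ belong to $C^s$, and that $\Lambda$ has rank $d$. Then $\mathcal S^{(W)}_{Y|\mathbf X}=\operatorname{Span}(\boldsymbol\beta)$, and the law belongs to $\mathcal P$ for some $L$.

In particular, if $s>q$, one dichotomization per unit gives a root-$n$ estimator of $\operatorname{Span}(\boldsymbol\beta)$. Our lower bounds concern $\mathcal P$ and are not asserted for this submodel.

## 5. FURTHER DISCUSSION

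Theorem 1 covers every $s\ge q/4$, whereas Theorem 2 leaves logarithmic gaps at three values. At $s=q$, for instance, two dichotomizations suffice for the root-$n$ rate, and we do not know whether one does.

The designs use $s$, and their constants may grow quickly with $q$. We have not studied adaptation or finite-sample performance. Kernels based on second inverse moments would lead to functionals of higher degree and need a separate analysis.

Finally, the optimal random design places thresholds in clusters. The lower bound of Theorem 1(ii) also applies to independent thresholds, but we have not determined how many of those are needed.

## APPENDIX

### Preliminaries for the Upper Bounds

Let $\Delta=\|\hat\Sigma-\Sigma\|_F+\|\hat\Lambda-\Lambda\|_F$. By (b), (c), and Proposition 1, $\Sigma^{-1}\Lambda$ has rank $d$, with $d$th singular value bounded below. When $\Delta$ is below a small constant, $\|\hat\Sigma^{-1}\hat\Lambda-\Sigma^{-1}\Lambda\|_F\lesssim\Delta$, and the singular subspace bound of Wedin (1972) gives a loss $\lesssim\Delta$. Otherwise the same inequality holds because the loss is bounded. It therefore suffices to bound the root mean squared error for each $B$.

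Put $\varepsilon_j=2^{-js}$ and $D_j=2^{jq}$. We use the following standard properties of the basis. The scaling functions of each level reproduce constants. Every function of level $j$ satisfies $|\partial^\alpha\psi_\lambda|\lesssim D_j^{1/2}2^{j|\alpha|}$ for $\alpha\in\{0,1\}^q$. For wavelets of level $j$, (c) and the vanishing moments give

$$|u_\lambda|+|v_\lambda|\lesssim\varepsilon_jD_j^{-1/2}. \tag{A.1}$$

Thus the wavelets of level $j$ contribute $O(\varepsilon_j^2)$ to $B$. After enlarging the constant, (A.1) also covers the scaling functions of level $j_*$.

Now condition on the design variables shared by the units in (2.1). Suppose that the vectors averaged in $\hat u$ and $\hat v$ have means $\tilde u$ and $\tilde v$, and second moment matrices with operator norm $O(\kappa)$. By independence of the two halves, $\hat B$ has conditional mean $(D_j/m^q)\tilde u^T\tilde v$ and conditional variance

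$$\lesssim (D_j/m^q)^2\big\{\kappa(\|\tilde u\|^2+\|\tilde v\|^2)/N+\kappa^2m^q/N^2\big\}. \tag{A.2}$$

If the entries of $\tilde u$ and $\tilde v$ satisfy (A.1), the inequality $2xy\le x^2+y^2$ reduces this bound to

$$\lesssim m^{-q}\big(\varepsilon_j^4+\kappa^2D_j^2/N^2\big). \tag{A.3}$$

If the step functions are $O(D_j^{1/2})$ and supported in their boxes, we may take $\kappa=1$. Indeed, the boxes have bounded overlap, and (c) gives $E[U^2I\{\mathbf W\in\text{box}\}]\lesssim D_j^{-1}$.

We also use the Efron–Stein inequality in the following form. If changing the $i$th of several independent variables changes a function by at most $c_i$, its variance is at most $\sum c_i^2/2$.

### Preliminaries for the Lower Bounds

We use Le Cam's method. Suppose that two priors on $\mathcal P$ each fix the subspace, and that the two subspaces are at distance $\delta$. If the resulting laws of the records are within total variation distance $1/2$, the maximal risk is at least $\delta/4$. By Pinsker's inequality, a Kullback–Leibler (KL) divergence of at most $1/2$ suffices.

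*A normal family.* Let $\phi(\xi;\mu,\nu,\rho_1,\rho_p,v)$ be the normal density of $\xi=(X_1,X_p,Y^*)$ with mean and covariance

$$(0,\mu,\nu),\qquad\begin{pmatrix}1&0&\rho_1\\0&1-v&\rho_p\\ \rho_1&\rho_p&1-v\end{pmatrix}.$$

Restrict to $|\mu|,|\nu|\le1$, $0\le\rho_1\le1/20$, and $|\rho_p|,|v|\le1/40$. The eigenvalues of the covariance then lie in $[0.9,1.1]$. Hence $\phi\gtrsim e^{-0.6\|\xi\|^2}$, and every parameter derivative of fixed order is $O(G)$, where $G(\xi)=e^{-0.4\|\xi\|^2}$. Note that $G^2e^{0.6\|\xi\|^2}$ is integrable.

Let $\mathbf W$ be uniform, and let the parameters be functions of $\mathbf W$ with uniformly bounded $C^s$ norms. We take $\rho_1=\chi^2/20$ for a fixed smooth $\chi$ with $0\le\chi\le1$ and $\chi\not\equiv0$. We use two types of law:

- *type $0$*, in which $\rho_p\equiv0$;
- *type $\delta$*, in which $v\equiv0$ and $\rho_p=\delta\chi^2$.

The remaining coordinates of $\mathbf X$ are independent standard normal variables. Put $S_1=Y^*$ and $S_r=X_r$ for $2\le r\le d$, and let $R$ be independent and uniform on $\{1,\ldots,d\}$. If $S_R>0$, let $Y$ be a fixed finite point of $(y_R,y_{R+1}]$, where $y_{H+1}=\infty$. Otherwise let $Y=y_1$.

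These laws belong to $\mathcal P$ for large $L$. Given $(\mathbf X,\mathbf W)$, slice 1 has a probit probability with slope proportional to $e_1+20\delta e_p$, and the slope is nonzero where $\chi>0$. Slice $r$ has probability $I\{X_r>0\}/d$ for $2\le r\le d$. Since $\mathbf X\mid\mathbf W$ has a positive density,

$$\mathcal S^{(W)}_{Y|\mathbf X}=\operatorname{Span}(e_1+20\delta e_p,e_2,\ldots,e_d),$$

with $\delta=0$ for type 0. Condition (a) holds by normality, because $\operatorname{cov}(\mathbf X\mid\mathbf W)\boldsymbol\beta$ is constant in both types.

For (b), we have $\Sigma\succeq I_p/2$. By Stein's identity, $\operatorname{cov}(\mathbf X,I\{S_r>0\}\mid\mathbf W)$ equals $\operatorname{cov}(\mathbf X,S_r\mid\mathbf W)$ times the conditional density of $S_r$ at zero. Its integral is therefore the $r$th displayed basis vector times a factor bounded below. The first $d$ columns of $\Lambda$ with $\omega=1$ are a fixed invertible transformation of these integrals, which proves (b). Condition (c) holds because the moments involved are smooth functions of the five parameters.

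The subspaces of the two types are at distance $\asymp\delta$. We reveal $\xi$ to the statistician, and treat $R$ and the remaining coordinates of $\mathbf X$ as external randomization. We condition on all such randomization.

Let $p(\xi,w)$ and $p'(\xi,w)$ be two densities in this family. Bounding KL by the chi-squared divergence shows that one record, given the earlier ones, contributes at most a constant times

$$\int e^{0.6\|\xi\|^2}\sum_{C}\frac1{|C|}\Big\{\int_C(p-p')\,dw\Big\}^2d\xi. \tag{A.4}$$

The sum is over the cells of positive volume, which may depend on $\xi$ and the past.

*Moment matching.* We use a device of Wang, Brown, Cai, and Levine (2008). Fix an integer $N_0>q/s$. Call $\zeta$ *matched* if its first $N_0$ moments are those of $N(0,1)$. The $N_0$-point Gauss–Hermite distribution is matched. For matched $\zeta$ bounded by a fixed constant, and small $e\ge0$,

$$\big|E\phi(\xi;e\zeta,e\zeta,\rho_1,0,e^2)-\phi(\xi;0,0,\rho_1,e^2,0)\big|\lesssim e^{N_0+1}G(\xi). \tag{A.5}$$

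To prove this, consider $t\mapsto E\phi(\xi;t\zeta,t\zeta,\rho_1,0,e^2)$ on $[0,e]$. With a standard normal in place of $\zeta$, it becomes $\phi(\xi;0,0,\rho_1,t^2,e^2-t^2)$. The two functions have the same derivatives at zero up to order $N_0$, and their next derivatives are $O(G)$. Taylor's theorem gives (A.5).

Below we use (A.5) with $e\le\varepsilon=k^{-s}$ and $k\ge n^{1/(2s+2q)}$. In that case $n\varepsilon^{2N_0+2}\to0$.

### Proof of Proposition 1

By (a), $\operatorname{cov}(\mathbf X\mid\mathbf W)\boldsymbol\beta=A\boldsymbol\beta^T\operatorname{cov}(\mathbf X\mid\mathbf W)\boldsymbol\beta$. Integrating against $f^2$ gives $A=\Sigma\boldsymbol\beta(\boldsymbol\beta^T\Sigma\boldsymbol\beta)^{-1}$. For $V=I\{Y>y_h\}$, conditional independence and (a) give

$$\operatorname{cov}(\mathbf X,V\mid\mathbf W)=A\boldsymbol\beta^T\operatorname{cov}(\mathbf X,V\mid\mathbf W).$$

Hence $\Lambda=A\boldsymbol\beta^T\Lambda$, and $\operatorname{Span}(\Sigma^{-1}\Lambda)\subseteq\operatorname{Span}(\boldsymbol\beta)$. Condition (b) gives equality. $\square$

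### Proof of Proposition 2

Take $\chi\equiv1$. Comparing $\rho_p=0$ with $\rho_p=cn^{-1/2}$ for small $c$, with $\mu=\nu=v=0$, gives the term $n^{-1/2}$.

For the other terms, choose $b\in C_c^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}b^2(x-i)=1$. For $j\in\{0,\ldots,k\}^q$, put $b_j(w)=\prod_rb(kw_r-j_r)$. It vanishes outside the open cube $Q_j$ with center $j/k$ and side $2/k$. Each point lies in at most $2^q$ of these cubes.

Let the $Z_j$ be independent with the Gauss–Hermite distribution, and set $\zeta(w)=\sum_jZ_jb_j(w)$. Since $\sum_jb_j^2=1$, the variable $\zeta(w)$ is matched for every $w$. With $\varepsilon=k^{-s}$, the function $\varepsilon\zeta$ is bounded in $C^s$. Define

$$p_Z=\phi(\xi;\varepsilon\zeta(w),\varepsilon\zeta(w),1/20,0,\varepsilon^2),\qquad p_*=\phi(\xi;0,0,1/20,\varepsilon^2,0).$$

These laws have types $0$ and $\varepsilon^2$. Let $F_i$ denote the first $i$ records, and let $\mathcal I_j$ be the mutual information of $Z_j$ and $F_n$ given the other coordinates $Z_{-j}$.

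We first bound $\sum_j\mathcal I_j$. Let $Z^{(j)}$ be $Z$ with coordinate $j$ resampled. By convexity, $\mathcal I_j$ is at most the expected KL divergence of the law of $F_n$ under $Z$ from its law under $Z^{(j)}$. We have $|p_Z-p_{Z^{(j)}}|\lesssim\varepsilon G\,I\{w\in Q_j\}$. For any partition with at most $K$ cells,

$$\sum_j\sum_C\frac{|C\cap Q_j|^2}{|C|}\le2^q\sum_C\min\{|C|,(2/k)^q\}\lesssim\min(1,Kk^{-q}).$$

Apply the chain rule and (A.4). The past is generated under $Z$ for every $j$, so we may sum over $j$ inside the expectation. This gives

$$\sum_j\mathcal I_j\lesssim n\varepsilon^2\min(1,Kk^{-q}). \tag{A.6}$$

Next, $p_Z(\xi,w)$ depends only on $Z_{\mathcal J(w)}$, where $\mathcal J(w)=\{j:w\in Q_j\}$, and its oscillation in $Z$ is $O(\varepsilon G)$. Pinsker's inequality for the posterior and prior of $Z_{\mathcal J(w)}$ gives

$$E\{E(p_Z\mid F_{i-1})-Ep_Z\}^2\lesssim\varepsilon^2G^2\,\mathcal I(Z_{\mathcal J(w)};F_n)\le\varepsilon^2G^2\sum_{j\in\mathcal J(w)}\mathcal I_j .$$

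The last step uses the chain rule for mutual information and the independence of the $Z_j$.

Under the mixture, unit $i$ has density $E(p_Z\mid F_{i-1})$ given the past. By data processing, the KL divergence of its record from that under $p_*$ is at most $\iint\{E(p_Z\mid F_{i-1})-p_*\}^2/p_*$. Summing over $i$ and using (A.5) and (A.6), we bound the total divergence by a constant times

$$n^2k^{-4s-q}\min(1,Kk^{-q})+n\varepsilon^{2N_0+2}.$$

Take $k=\lceil C_0\min\{n^{2/(4s+q)},(n\sqrt K)^{1/(2s+q)}\}\rceil$ with $C_0$ large. The divergence is then at most $1/2$ for large $n$, and the risk is $\gtrsim k^{-2s}$. $\square$

### Proof of Theorem 1

*Sufficiency.* We begin with the properties of $\Pi_k$. In one dimension with uniform $T$, we have $E\Pi^0g(w)=g(b)-\int_w^bg'=g(w)$. The correction is linear in $g-\Pi^0g$, so it has mean zero. Hence $E\Pi_kg=g$ in the random design.

Let $\mathcal E_r$ be the operator $\Pi-\mathrm{Id}$ acting on coordinate $r$, and write $\mathcal E^\alpha=\prod_r\mathcal E_r^{\alpha_r}$. Then

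$$\Pi_k-\mathrm{Id}=\sum_{0\ne\alpha\in\{0,1\}^q}\mathcal E^\alpha.$$

For any location of the points $T$, we have $\|\mathcal E^\alpha g\|_\infty\lesssim k^{-|\alpha|}\|\partial^\alpha g\|_\infty$. If $\alpha_r=1$, then $\mathcal E^\alpha g$ is orthogonal, on each interval of axis $r$, to polynomials in $w_r$ of degree less than $\lceil s\rceil$. Put $\|g\|_{(k)}=\max_{\alpha\ne0}k^{-|\alpha|}\|\partial^\alpha g\|_\infty$. If $g$ is supported in a union $Q$ of grid cubes, subtracting a Taylor polynomial of $f_U$ gives

$$\Big|\int f_U(\Pi_kg-g)\Big|\lesssim k^{-s}\|g\|_{(k)}|Q|. \tag{A.7}$$

Changing one point $T$ on axis $r$ affects only the terms with $\alpha_r=1$, and only on a slab of width $1/k$. It therefore changes $\int f_U\Pi_kg$ by

$$O(k^{-s-1}\|g\|_{(k)}). \tag{A.8}$$

If $k\ge2^j$ is a power of two, the step functions of level $j$ are $O(D_j^{1/2})$ and supported in their boxes. Thus $\kappa=1$.

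Consider first the scaling functions of a level $j\le J$ with $2^j\le k$. Put

$$\tilde u_\lambda=\int f_U\Pi_k(\omega\psi_\lambda),\qquad \tilde v_\lambda=\int f_V\Pi_k'\psi_\lambda,\qquad \bar v=\sum_\lambda\tilde v_\lambda\psi_\lambda .$$

If the box of $\lambda$ contains $w_0$, then (A.7) and the Hölder continuity of $f_V$ give

$$\Big|\tilde v_\lambda-f_V(w_0)\int\psi_\lambda\Big|\lesssim D_j^{-1/2}2^{-js_1}.$$

Because constants are reproduced, it follows that $|\bar v|\lesssim1$ and $|\partial^\alpha\bar v|\lesssim2^{j(|\alpha|-s_1)}$ for $\alpha\ne0$. Hence $\|\omega\bar v\|_{(k)}\lesssim k^{-s_1}$. The same argument, with $\omega f_U$ in place of $f_V$, gives this bound for $\bar u=\sum\tilde u_\lambda\psi_\lambda$ and $u^\circ=\sum u_\lambda\psi_\lambda$.

Given the design, the mean of the estimate is

$$\tilde B=\sum\tilde u_\lambda\tilde v_\lambda=\int f_U\Pi_k(\omega\bar v)=\int f_V\Pi_k'\bar u.$$

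Since $s+s_1=\sigma$, (A.7) gives

$$\tilde B-\sum u_\lambda v_\lambda=\int f_U(\Pi_k-\mathrm{Id})(\omega\bar v)+\int f_V(\Pi_k'-\mathrm{Id})u^\circ=O(k^{-\sigma}).$$

In the random design this difference has mean zero. Applying (A.8) and the Efron–Stein inequality to the $2qk$ points shows that its variance is $O(k^{-2\sigma-1})$. In both designs, (A.2) bounds the sampling variance by $O(n^{-1}+D_Jn^{-2})$, which is $O(n^{-1})$ because $s\ge q/4$.

The wavelets of levels $j\ge J$ contribute $O(\varepsilon_J^2)=O(n^{-1/2})$. This proves the root-$n$ rate for the fixed design.

For the random design it remains to treat the wavelet levels $j_0\le j<J$. Each level estimate is unbiased. By (A.7), its conditional means $\tilde u_\lambda,\tilde v_\lambda$ satisfy (A.1). Given the window, only $O(m_j)$ points $T$ matter. Changing one affects $O(m_j^{q-1})$ terms, and so changes the conditional mean of (2.1) by $O(\varepsilon_j^2/m_j)$. Changing one of the $qm_j$ choices defining the window changes the mean given the window by the same order. Two applications of the Efron–Stein inequality and (A.3) bound the level variance by a constant times

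$$\frac{\varepsilon_j^4}{m_j}+\frac{D_j^2}{m_j^qn^2}\lesssim\frac{2^{-(4s-s_1)(j-j_0)}+2^{-q(J-j)}}n .$$

For the first term we used $m_j\gtrsim2^{j_0}2^{-s_1(j-j_0)}$. For the second we used (2.2), $D_J\lesssim n$, and $D_J^2\lesssim n^{1+\gamma q}$. The standard deviations therefore sum to $O(n^{-1/2})$.

The two designs use $O(n^{1/(2\sigma)})$ and $O(n^\gamma)$ thresholds. If the budget is only a small positive multiple of this order, apply the design to a sufficiently small fixed fraction of the sample. The rate is unchanged.

*Necessity.* Proposition 2 with $K=(l_n+1)^q$ shows that the root-$n$ rate requires $l_n\gtrsim n^{(q-2s)/(2sq)}$. We now establish the requirements involving $\sigma$.

Fix $M>0$ and $a\in(0,1)$, and put $\delta=Mn^{-1/2}$. Constants in the rest of this proof do not depend on $M$ or $a$. Divide the first axis into $k$ equal intervals $I_i$, with local coordinate $x=kw_1-i+1$, and let $\eta=k^{-s_1}$.

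Take $\mu(w)=w_1$ if $s\ge1$, and $\mu(w)=k^{-s}\sin(2\pi kw_1)$ if $s<1$. On $I_i$ we then have $\mu=\mu_i+\eta\mu_0(x)$, where $\mu_i$ is constant and $\mu_0(x)$ is $x$ or $\sin2\pi x$. Choose $b\in C_c^\infty(0,1)$ with $\int b=0$ and $\int b\mu_0=1$. For $z\in[-2a,2a]^k$, put $\nu_z=k^{-s}z_ib(x)$ on $I_i$, and define

$$p_{\delta,z}=\phi(\xi;\mu(w),\nu_z(w),1/20,\delta,0).$$

This is a law of type $\delta$ with $\chi\equiv1$.

Fix the thresholds. Call $I_i$ *cut* if it contains the first coordinate of a threshold, so that at most $l_n$ intervals are cut. Reveal $W_2,\ldots,W_q$, the interval containing $W_1$, and $W_1$ itself if that interval is cut. This determines the original record.

Suppose that $|z_i|\le a$ and $\delta k^\sigma\le a$. Put $z_i'=z_i-\delta k^\sigma$ on uncut intervals and $z'_i=z_i$ on cut ones. We compare $(0,z)$ with $(\delta,z')$ along the line joining them.

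On cut intervals the densities differ by $O(\delta G)$. On an uncut interval, the normal identity $\partial_{\rho_p}\phi=\partial_\mu\partial_\nu\phi$ shows that the averaged density has derivative

$$\delta\int_0^1\big\{\partial_\mu\partial_\nu\phi-\eta^{-1}b(x)\partial_\nu\phi\big\}\,dx \tag{A.9}$$

along this line. Write $\phi_i$ for evaluation at $(\mu,\nu)=(\mu_i,0)$. Since $|\nu|\lesssim ak^{-s}\le a\eta$,

$$\partial_\nu\phi=\partial_\nu\phi_i+\eta\mu_0(x)\partial_\mu\partial_\nu\phi_i+O\{(a\eta+\eta^2)G\},\qquad \partial_\mu\partial_\nu\phi=\partial_\mu\partial_\nu\phi_i+O(\eta G).$$

By the choice of $b$, the leading terms in (A.9) cancel, leaving $O\{\delta(a+\eta)G\}$. The chi-squared bound now shows that the KL divergence for $n$ units is $\lesssim M^2(a^2+\eta^2+l_n/k)$. Hence the total variation distance is

$$\lesssim M\big(a+\eta+\sqrt{l_n/k}\big). \tag{A.10}$$

For a fixed design, take $z=0$ and $k=\lfloor(a/\delta)^{1/\sigma}\rfloor$. Suppose that $l_n=o(n^{1/(2\sigma)})$ along a subsequence. Then $l_n/k\to0$. Choosing $a$ small in terms of $M$ makes the distance eventually at most $1/2$, so $\sqrt nR_n^{\rm fix}(l_n)\gtrsim M$. As $M$ is arbitrary, (i) follows.

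For a random design, the priors cannot depend on the thresholds. Under both hypotheses, let the $z_i$ be independent with density $a^{-1}\cos^2\{\pi z_i/(2a)\}$ on $[-a,a]$. The square root of this density has a derivative with $L^2$ norm $\pi/(2a)$. Subadditivity of squared Hellinger distance therefore bounds the total variation distance between the laws of $z$ and $z'$ by $\pi\delta k^{\sigma+1/2}/(2a)$.

Take $k=\lfloor(a^2/\delta)^{2/(2\sigma+1)}\rfloor$. This bound is then at most $\pi a/2$, and $\delta k^\sigma\le a$. By the triangle inequality, the two mixtures are within $\pi a/2$ plus the bound (A.10). This holds for every value of the thresholds, and hence for their joint law with the records. If $l_n=o(n^{1/(2\sigma+1)})$ along a subsequence, we conclude as before that $\sqrt nR_n^{\rm ran}(l_n)$ is unbounded. $\square$

### Proof of Theorem 2

*Upper bounds.* Applying $g(w)=g(b)-\int_a^bI\{w\le t\}g'(t)\,dt$ in each coordinate shows that

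$$E[c_g(\mathbf T)I\{w\le\mathbf T\}]=g(w)$$

for $w$ in the box. If some $w_r>b_r$, both sides vanish. For any other $w$ in the cube but outside the box, the left side is $g(w\vee\mathbf a)$, which vanishes by continuity. Thus both versions of (3.1) are unbiased for almost every $w$.

At level $j$, we have $|c_g|\lesssim D_j^{1/2}$. For $l\ge2$, the step functions are supported in their boxes, so we take $\kappa_j=1$. For $l=1$, the window contains at most $2^q$ functions, so we take $\kappa_j=D_j$. Set

$$N_j=\big\lceil\kappa_jD_j/(\varepsilon_j^2m_j^{q/2})\big\rceil.$$

Each group estimate is unbiased for its level. By (A.1) and (A.3), its second moment is $O(\varepsilon_j^4)$.

Put $\tau_j=\varepsilon_j^2N_j^{1/2}$ and $S_J=\sum_{j=j_*}^J\tau_j$. In this proof, let $J$ be the largest integer with $S_J^2\le n\varepsilon_J^4/4$. It exists for large $n$ and is $O(\log n)$, uniformly in $l$. Assign

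$$G_j=\Big\lfloor\frac{n\tau_j}{2N_jS_J}\Big\rfloor=\Big\lfloor\frac{n\varepsilon_j^4}{2\tau_jS_J}\Big\rfloor\ge2$$

independent groups to each level $j\le J$. These groups use at most $n$ units. The total variance is

$$\lesssim\sum_j\varepsilon_j^4/G_j\lesssim S_J^2/n\lesssim\varepsilon_J^4,$$

and the bias is $O(\varepsilon_J^2)$. With $h=2^{-J-1}$, the root mean squared error is therefore $O(h^{2s})$. By maximality of $J$,

$$h^{2s}<2S_{J+1}/\sqrt n. \tag{A.11}$$

For $l=1$, we have $\tau_j\asymp2^{j(q-s)}$, so $S_{J+1}\lesssim1+h^{s-q}$ when $s\ne q$. For $l\ge2$, we have $\tau_j\asymp2^{j(q/4-s)}+l^{-q/4}2^{j(q/2-s)}$, so

$$S_{J+1}\lesssim1+h^{s-q/4}+l^{-q/4}h^{s-q/2}$$

when $s\notin\{q/4,q/2\}$. Substituting the largest term into (A.11) and solving for $h^{2s}$ gives the stated rates. At the excluded values, the term 1 is replaced by $O(\log n)$.

*Lower bounds.* Proposition 2 gives (ii) and the first term in (i). It remains to prove the bound $n^{-s/(s+q)}$ for $l=1$.

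We need a smooth 1-periodic function $\zeta$ whose value at a uniform point is matched. Let $z_i$ and $\pi_i$, $i\le N_0$, be the Gauss–Hermite nodes and weights. Partition the circle into arcs of lengths $\pi_i$, and consider linear combinations of their mollified indicators. The first $N_0$ moments are a polynomial map of the coefficient vector $x$. As the mollification vanishes, this map converges coefficientwise to $x\mapsto(\sum_i\pi_ix_i^r)_{r\le N_0}$. The Jacobian of the limit at $z$ is $(r\pi_iz_i^{r-1})$, which is nonsingular. The implicit function theorem gives the required $\zeta$.

Choose $\chi$ supported in $(1/4,3/4)^q$, put $\varepsilon=k^{-s}$, and define

$$\Phi(\xi,w,x)=\phi\big(\xi;\varepsilon\chi(w)\zeta(x),\varepsilon\chi(w)\zeta(x),\chi^2(w)/20,0,\varepsilon^2\chi^2(w)\big).$$

We compare

$$p=\Phi\big(\xi,w,k(w_1+\cdots+w_q)\big),\qquad p_*=\phi(\xi;0,0,\chi^2/20,\varepsilon^2\chi^2,0).$$

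Their parameters are bounded in $C^s$, and they have types $0$ and $\varepsilon^2$. They agree outside the support of $\chi$.

Expand $\Phi=\sum_{m\in\mathbb Z}\Phi_m(\xi,w)e^{2\pi\mathrm i mx}$. By (A.5), $|\Phi_0-p_*|\lesssim\varepsilon^{N_0+1}G$. For $\alpha\in\{0,1\}^q$, we have $|\partial_x^2\partial_w^\alpha\Phi|\lesssim\varepsilon G$. Hence $|\partial_w^\alpha\Phi_m|\lesssim\varepsilon G/m^2$ for $m\ne0$. Integrating by parts once in each coordinate and summing over $m$ gives, for every box $C$ in the cube,

$$\Big|\int_C(p-p_*)\,dw\Big|\lesssim(\varepsilon k^{-q}+\varepsilon^{N_0+1})G.$$

One dichotomization creates at most $2^q$ boxes. Each side of such a box extends to 0 or to 1, so any box meeting the support of $\chi$ has volume at least $4^{-q}$. The other boxes contribute nothing to (A.4). However the thresholds are chosen, the chain rule therefore bounds the total KL divergence by a constant times

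$$nk^{-2s-2q}+n\varepsilon^{2N_0+2}.$$

With $k=\lceil C_0n^{1/(2s+2q)}\rceil$ and $C_0$ large, the divergence is eventually at most $1/2$. The risk is thus $\gtrsim\varepsilon^2\asymp n^{-s/(s+q)}$. $\square$

### Proof of Proposition 3

By normality and constant covariance, the linearity in (a) holds for every subspace, and $\Sigma$ is positive definite. The proof of Proposition 1 then places $\operatorname{Span}(\Sigma^{-1}\Lambda)$ inside every subspace satisfying (1.1). One such subspace is $\operatorname{Span}(\boldsymbol\beta)$, and both have dimension $d$. They therefore coincide and form the partial central subspace.

Each conditional moment in (c) is an infinitely differentiable function of $\boldsymbol\theta^Tw$ and $E(\mathbf X\mid\mathbf W=w)$, as is seen by differentiating the normal densities under the integral. These arguments are bounded and belong to $C^s$. Multiplication by $f\in C^s$ gives (c) for some $L$. $\square$
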